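# One Outlier, Several Directions: The Worst Case Breakdown Point of Sliced Inverse Regression with Large Slices and Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Genschel (2017) showed that, under a nondegeneracy condition, $K$ outliers can move a $K$-dimensional sliced inverse regression (SIR) estimate as far as possible from its uncontaminated value. We determine how far this count can be lowered when the covariance of the $p$ regressors is estimated and $K$ is fixed in advance. Suppose that the ratio of the $(K+1)$th to the $K$th SIR eigenvalue is at most $r$, the covariance has condition number at most $\kappa$, and the slices are large in a sense we make precise. Breakdown then requires at least $\lceil\min\{K,p-K\}/D\rceil$ outliers. The integer $D$ is given explicitly by elliptic integrals, and it grows like $\log(4\kappa)\log\{16/(1-r)\}/(2\pi^2)$ as $\kappa\to\infty$ and $r\to1$. The bound is attained when there are more than $p$ slices, except possibly on the curves where $D$ jumps. If also $p\ge K(K+2)$, it is attained almost surely by large random samples from a law with normal regressors. The rule of one outlier per direction ($D=1$) corresponds to $r<4\kappa/(1+\kappa)^2$.

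*AMS (2000) subject classification.* Primary 62G35; Secondary 62H12, 41A20.
*Keywords and phrases.* Breakdown, Data contamination, Principal angles, Sliced inverse regression, Zolotarev numbers

## 1 Introduction

A regression with many regressors often begins by replacing them with a few linear combinations. Later steps see only the subspace spanned by these combinations, so it matters how many faulty observations can spoil that subspace. We study this question for sliced inverse regression (SIR; Li, 1991) with $p$ regressors and $K$ retained directions.

For $K=1$, Becker (2001) and Gather et al. (2002) showed that the damage done by an outlier depends on its direction. Prendergast (2005) reached a similar conclusion through influence functions. Tyler (2005) explained why breakdown of a scatter matrix does not settle the robustness of its eigenvectors. Genschel (2005, 2017) defined breakdown of SIR as attainment of the largest possible distance between subspaces, and Han et al. (2025) study the corresponding notion for principal components. With estimated covariance and fixed $K$, Genschel (2017, Corollary 4.2) bounds the breakdown point above by $K/n$, using one outlier for each direction. That paper gives no lower bound, and we know of none for $K>1$.

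One might expect the count to be optimal for $K\le p/2$, since an outlier inflates the covariance in only one direction. However, a perturbation of rank one can turn many eigenvectors at once. We show that the number of directions one outlier can remove is governed by the ratio $r$ of the first discarded to the last retained SIR eigenvalue, and by the condition number $\kappa$ of the covariance. For large slices its worst case value, away from jumps, is

$$
D=\left\lfloor\frac32+\frac{\mu(1/\kappa)}{4\mu(\sqrt r)}\right\rfloor, \tag{1}
$$

where $\mu$ is the ratio of elliptic integrals defined in Section 3. Our lower bound of $\lceil\min\{K,p-K\}/D\rceil$ outliers allows arbitrary changes to both regressors and responses. The matching examples use more than $p$ slices and change only regressors. In particular, for every $K$ there are samples that break down completely under one outlier.

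The rational functions behind (1) are due to Zolotarev. Beckermann and Townsend (2017) use them to bound singular values of matrices with low displacement rank, and Beckermann et al. (2021) use them for low rank updates of the matrix sign function. We adapt this idea to a perturbation of the standardizing metric. The examples draw on classical formulas for rank one updates and Cauchy matrices, and on a scaling argument in the manner of Bauer (1963). The ability of a local perturbation to move a large spectral subspace is known in physics from Anderson (1967).

Section 2 describes SIR and the contamination. Section 3 finds the worst case principal angles, and Section 4 converts them into breakdown points. Numerical illustrations and conclusions follow in Sections 5 and 6. Section 7 contains the proofs.

## 2 SIR and the Contamination Model

*2.1. Background of SIR.* Fix $1\le K<p$ and put $K_*=\min\{K,p-K\}$. If a symmetric matrix $S$ has ordered eigenvalues with $\lambda_K(S)>\lambda_{K+1}(S)$, we say that it has a *gap at $K$* and write $\mathcal E_K(S)$ for its leading $K$-dimensional eigenspace.

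A sample $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, is ordered by its responses and cut into $H$ slices of sizes $n_1,\dots,n_H$. Let $\bar x$ and $\widehat\Sigma$ be the sample mean and covariance, with divisor $n$, and let $z_i=\widehat\Sigma^{-1/2}(x_i-\bar x)$. Let $M$ be the $p\times H$ matrix with columns $(n_h/n)^{1/2}\bar z_h$, where $\bar z_h$ is the mean of slice $h$. SIR computes

$$
\widehat V=MM^\top,\qquad \mathcal E=\mathcal E_K(\widehat V),\qquad \widehat{\mathcal B}=\widehat\Sigma^{-1/2}\mathcal E .
$$

We consider only samples for which this is well defined: the responses are distinct, $\widehat\Sigma$ is nonsingular, and $\widehat V$ has a gap at $K$. The eigenvalues $\widehat\lambda_j$ of $\widehat V$ lie in $[0,1]$. An invertible map $x\mapsto Ax+b$ preserves them and takes $\widehat{\mathcal B}$ to $A^{-\top}\widehat{\mathcal B}$.

With $n_0=\min_h n_h$, we describe the uncontaminated sample by

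$$
\widehat r=\frac{\widehat\lambda_{K+1}}{\widehat\lambda_K},\qquad
\widehat\kappa=\frac{\lambda_1(\widehat\Sigma)}{\lambda_p(\widehat\Sigma)},\qquad
\widehat\eta=\frac{\max_i\|z_i\|}{(n_0\widehat\lambda_K)^{1/2}} .
$$

By *large slices* we mean that $\widehat\eta$ is small. Under the random sampling assumptions of Section 4.3, $\widehat\eta\to0$ almost surely.

*2.2. Data Contamination.* We replace $k$ pairs $(x_i,y_i)$ by arbitrary pairs, slice again with the same sizes, and recompute all moments. Call the new estimate $\widehat{\mathcal B}_k$. Outliers may share a slice and have unrelated magnitudes and directions.

Put $\mathcal E'=\widehat\Sigma^{1/2}\widehat{\mathcal B}_k$, where $\widehat\Sigma$ is the uncontaminated covariance, and let $\theta_1\ge\dots\ge\theta_K$ be the principal angles between $\mathcal E$ and $\mathcal E'$. These angles are affine invariant. Their cosines are the canonical correlations, over the uncontaminated sample, between the old and new reduced regressors.

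## 3 Main Results on the Directions Turned by Outliers

Let $\mathsf K(t)$ be the complete elliptic integral of the first kind with modulus $t$. The Grötzsch function

$$
\mu(t)=\frac{\pi}{2}\,\frac{\mathsf K(\sqrt{1-t^2})}{\mathsf K(t)}
$$

is a decreasing bijection from $(0,1)$ to $(0,\infty)$. It satisfies

$$
\mu\Big(\frac{2\sqrt t}{1+t}\Big)=\frac{\mu(t)}2,\qquad
\mu(t)\,\mu(\sqrt{1-t^2})=\frac{\pi^2}4,\qquad
\mu(t)\le\log\frac4t, \tag{2}
$$

and $\mu(t)\sim\log(4/t)$ as $t\to0$ (cf. Beckermann and Townsend, 2017, Section 3). Define the Zolotarev numbers $Z_j(t)$ by $\mu(Z_j(t))=j\mu(t)$, and set

$$
\zeta_0(r)=1,\qquad \zeta_m(r)=Z_{2m-1}(\sqrt r)\quad(m\ge1).
$$

Thus $\zeta_1(r)=\sqrt r$, and $\zeta_m(r)$ decreases to zero at a geometric rate in $m$.

*3.1. A Bound for Every Sample.*

**Theorem 1.** *Let $k,m\ge1$ be integers with $mk<K$. For every sample, every replacement of $k$ observations, and every $t\in(\sqrt{\widehat r},1)$,*

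$$
\sin\theta_{mk+1}\le Z_{2m-1}(t)+\frac{45\,k\,\widehat\eta}{t-\sqrt{\widehat r}} .
$$

For large slices, the angles therefore come in groups of $k$. The first group is unrestricted, the sines in the second are at most about $\sqrt{\widehat r}$, and the bounds on later groups decay geometrically. The constant does not depend on $p$, $H$ or the outliers.

*3.2. Samples That Approach the Bound.*

**Theorem 2.** *Let $H>p$, $r\in(0,1)$, $m\ge0$, and $1\le k\le d\le\min\{(m+1)k,K_*\}$. For every $\varepsilon>0$ there are a sample with $\widehat\Sigma=I$, $\widehat r\le r$ and $\widehat\eta\le\varepsilon$, and a replacement of $k$ regressor values, such that $\sin\theta_d>\zeta_m(r)-\varepsilon$.*

Together, the theorems identify the worst case of each angle. If $H>p$ and $k<d\le K_*$, the supremum of $\sin\theta_d$ over all $k$-point replacements in samples with $\widehat r\le r$ and $\widehat\eta\le\eta$ tends to $\zeta_{\lceil d/k\rceil-1}(r)$ as $\eta\to0$.

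## 4 Worst Case Contamination and Breakdown Points

*4.1. The Metric and Breakdown.* Following Genschel (2017), let $\mathbb F(\mathcal S,\mathcal T)$ be the Frobenius distance between the orthogonal projections onto $\mathcal S$ and $\mathcal T$. For $K$-dimensional subspaces its maximum is $\sqrt{2K_*}$. The maximum occurs exactly when $K_*$ of their principal angles are right angles.

**Definition 4.1** (Genschel, 2017). *The finite sample breakdown point is $k^*/n$, where $k^*$ is the least $k$ for which $\sup\mathbb F(\widehat{\mathcal B},\widehat{\mathcal B}_k)=\sqrt{2K_*}$, the supremum being over all replacements of $k$ observations.*

*4.2. Results for Finite Samples.* For $r\in(0,1)$, $\kappa>1$ and $\eta>0$, let $\mathcal D(r,\kappa,\eta)$ be the class of samples, of any size, with $\widehat r\le r$, $\widehat\kappa\le\kappa$ and $\widehat\eta\le\eta$. Define $D$ by (1). Call $(r,\kappa)$ *regular* if the quantity inside the floor in (1) is not an integer.

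**Theorem 3.** *(a) There is $c(r,\kappa)>0$ such that, if $\eta\le c(r,\kappa)/K_*$, every sample in $\mathcal D(r,\kappa,\eta)$ has*

$$
k^*\ge\lceil K_*/D\rceil .
$$

*(b) If $H>p$ and $(r,\kappa)$ is regular, then for every $\eta>0$ some sample in $\mathcal D(r,\kappa,\eta)$ has $k^*\le\lceil K_*/D\rceil$.*

*Hence, under the conditions of both parts, $\min_{\mathcal D(r,\kappa,\eta)}k^*=\lceil K_*/D\rceil$.*

The count of one outlier per direction can thus be improved by the factor $D$, and by no more. By (2),

$$
D\le\frac32+\frac{1}{2\pi^2}\log(4\kappa)\log\frac{16}{1-r},
$$

and the ratio of the two sides tends to one as $\kappa\to\infty$ and $r\to1$. The first jump of $D$ has an elementary form.

**Corollary 4.1.** *If $r<4\kappa/(1+\kappa)^2$ and $\eta\le c(r,\kappa)/K_*$, then $k^*\ge K_*$ throughout $\mathcal D(r,\kappa,\eta)$. If $r>4\kappa/(1+\kappa)^2$ and $H>p$, then for every $\eta>0$ the class contains a sample with $k^*\le\lceil K_*/2\rceil$.*

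In the first case, with $K\le p/2$, Genschel's upper bound $K/n$ is an equality wherever it applies.

**Remark 1.** The condition on $\widehat\eta$ cannot be dropped. Let $p=2K$ and use equal slices of size at least three. Let all regressors vanish except for pairs $e_l,-e_l$, $l=1,\dots,2K$, where $e_l$ is a coordinate vector. Each pair occupies consecutive ranks, several slices away from the other pairs and from the ends. For $l\le K$ the pair straddles a slice boundary, and for $l>K$ it takes the first two places of a slice. Then $\widehat r=0$, $\widehat\kappa=1$ and $\widehat{\mathcal B}=\operatorname{span}(e_1,\dots,e_K)$. Making the smallest response the largest lowers every other rank by one. The first $K$ pairs now cancel within slices and the others are split, so $\widehat{\mathcal B}_1=\widehat{\mathcal B}^\perp$.

*4.3. Results for Random Samples.* Suppose now that the observations are independent copies of $(\mathbb X,Y)$, where $Y$ has a continuous distribution and $\mathbb X$ has a finite nonsingular covariance $\Sigma$. Keep $p$ and $H$ fixed and let $n_h/n\to1/H$. Let $V$ be the population version of $\widehat V$ for $H$ equally probable slices. Write $\mathcal P(r,\kappa)$ for the set of such laws for which $\lambda_{K+1}(V)<r\lambda_K(V)$ and $\Sigma$ has condition number less than $\kappa$.

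**Theorem 4.** *(a) Under every law in $\mathcal P(r,\kappa)$, almost surely $k^*\ge\lceil K_*/D\rceil$ for all large $n$.*

*(b) If $(r,\kappa)$ is regular and $H>p\ge K(K+2)$, then $\mathcal P(r,\kappa)$ contains a law with normal regressors under which, almost surely, $k^*=\lceil K/D\rceil$ for all large $n$.*

*(c) If $\mathbb X$ has a density and $2K\le p$, then for every $n$, almost surely $k^*\ge K^2/p$ whenever $\widehat{\mathcal B}$ is defined.*

Part (b) shows that the worst case is not confined to specially arranged data. Part (c) shows that its restriction on $p$ has the right order when $D\ge K$. For $2K\le p$, exact breakdown of such a random sample by one outlier requires $p\ge K^2$, and it is possible once $p\ge K^2+2K$.

## 5 Numerical Illustration

Table 1 evaluates the jumps of (1). Ratios near $1/2$ are not unusual: the uncontaminated average eigenvalues in Table 5 of Genschel (2017), where $K=2$, have ratio $0.47$.

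**Table 1.** Condition number above which $D$ reaches a given value

| $r$ | $D\ge2$ | $D\ge3$ | $D\ge4$ |
|---|---|---|---|
| 0.1 | 38.0 | $8.76\times10^5$ | $2.02\times10^{10}$ |
| 0.5 | 5.83 | $3.10\times10^3$ | $1.66\times10^6$ |
| 0.9 | 1.92 | 90.8 | $4.62\times10^3$ |

The mechanism can be checked by hand for $p=4$ and $K=2$. Take

$$
500\,\widehat V=9e_1e_1^\top+vv^\top+6e_4e_4^\top,\qquad v=(4,5,20,0)^\top .
$$

The right side has eigenvalues approximately $441.3,\ 8.67,\ 6,\ 0$. Hence $\widehat r\approx0.69$ and $\mathcal E=\operatorname{span}(e_1,\ e_2+4e_3)$. For large slices, a remote outlier along $e_3$ in effect deletes the third row and column (Lemma 2 below). The eigenvalues become $45,\ 6,\ 5,\ 0$, and $\mathcal E'$ approaches $\operatorname{span}(e_1+e_2,\ e_4)$.

The remnant of $v$ has absorbed enough of the second direction for $e_4$ to overtake it. In the limit $\cos\theta_1=0$ and $\cos\theta_2=3/\sqrt{17}$. By Lemma 5, the two subspaces become orthogonal under a covariance with condition number $(\sqrt{17}+3)/(\sqrt{17}-3)\approx6.34$. One outlier then removes both directions.

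## 6 Conclusions and Recommendations

With estimated covariance, fixed $K$ and large slices, the worst case number of outliers needed to break SIR is $\lceil K_*/D\rceil$, under the conditions of Theorem 3. For a fixed law with $\operatorname{rank}V=K$, the ratio $\widehat r$ tends to zero, and at least $K_*$ outliers are eventually needed. Smaller values arise when SIR is truncated at an eigenvalue that is not well separated from the next. We therefore suggest reporting $\widehat r$ and $\widehat\kappa$ with a fit.

Measuring orthogonality after whitening by the uncontaminated covariance restores the lower bound $K_*$ for sufficiently large slices. This offers limited protection: since $\zeta_m(r)\to1$ as $r\to1$, Theorem 2 allows one outlier to bring $K_*$ angles arbitrarily close to right angles.

Our extremal examples have widely spread eigenvalues, and a particular sample may be more resistant than the worst member of its class. We have not treated known covariance or estimated $K$.

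## 7 Supplement: Proofs

Matrix norms are spectral norms, and $\sigma_j$ denotes the $j$th largest singular value. By affine equivariance, $\mathcal E'$ is the SIR estimate of the contaminated sample written in the coordinates $z=\widehat\Sigma^{-1/2}(x-\bar x)$. We use these coordinates in Sections 7.1–7.3.

### 7.1. The Contaminated Estimate

**Lemma 1.** *Suppose $k\widehat\eta\le1/10$. Let the new regressor values be the columns of $O$, and put $G=(I+OO^\top/n)^{-1/2}$ and $\xi=k\widehat\eta\,\widehat\lambda_K^{1/2}$. The contaminated covariance is nonsingular. There are a positive definite $\Omega$ and a matrix $\Delta$ with*

$$
\|\Omega^{\pm1}-I\|\le\xi,\qquad\|\Delta\|\le5\xi,
$$

*such that, for $N=\Omega(GM+\Delta)$, the contaminated SIR eigenvalues are those of $NN^\top$, and $\mathcal E'=G\Omega\,\mathcal E_K(NN^\top)$ whenever there is a gap at $K$.*

*Proof.* Let $R=\max_i\|z_i\|\ge1$, so that $\xi=kR/\sqrt{n_0}\le1/10$. We have $\|G\|\le1$ and $\|GO\|\le\sqrt n$. The new mean $\bar z'$ therefore satisfies $\|G\bar z'\|\le k/\sqrt n+kR/n\le2\xi$. The new covariance is

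$$
\Sigma'=G^{-2}-\frac1n\sum_{i\ \mathrm{removed}}z_iz_i^\top-\bar z'\bar z'^\top .
$$

Hence $\|G\Sigma'G-I\|\le5\xi^2\le\xi/2$, and $\Omega=(G\Sigma'G)^{-1/2}$ obeys the stated bounds.

Let $M'$ have columns $(n_h/n)^{1/2}(\bar z_h'-\bar z')$, formed from the new slices, and put $\Delta=G(M'-M)$. One replacement exchanges at most one member of each slice. After $k$ replacements, each slice has thus lost at most $k$ original points and gained at most $k$. There are three contributions to $\Delta$:

- The original points that enter or leave slices contribute norm at most $2kR\{H/(nn_0)\}^{1/2}\le2\xi$.
- The new points contribute at most $k/\sqrt{n_0}\le\xi$.
- Recentering contributes $\|G\bar z'\|\le2\xi$.

Finally, $W=\Omega G$ satisfies $W\Sigma'W^\top=I$, so $W$ is an orthogonal matrix times $\Sigma'^{-1/2}$. Since $WM'=N$, the contaminated eigenvalues are those of $NN^\top$ and the estimate is $W^\top\mathcal E_K(NN^\top)$. ∎

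For a $p\times k$ matrix $L$ of rank $k$, let $P_L$ project onto the orthogonal complement of its columns.

**Lemma 2.** *Consider samples with $n\to\infty$, $\widehat\eta\to0$ and $\widehat V\to V$. Let $L$ range over a compact set of rank $k$ matrices for which $P_LVP_L$ has a gap at $K$. Replace $k$ chosen regressors by the columns of $nL$, keeping the responses. For large $n$, the estimate $\mathcal E'$ is defined and continuous in $L$, and it converges uniformly to $\mathcal E_K(P_LVP_L)$.*

*Proof.* Uniformly in $L$, we have $G=(I+nLL^\top)^{-1/2}\to P_L$, $\Omega\to I$ and $\Delta\to0$. So $NN^\top\to P_LVP_L$. The gap gives continuity and convergence of the leading eigenspace, and $P_L$ acts as the identity on $\mathcal E_K(P_LVP_L)$. ∎

### 7.2. Proof of Theorem 1

We use the following classical facts (Akhiezer, 1990, Ch. 9; Lutovac et al., 2001, Ch. 12). Put $j=2m-1$ and $Z=Z_j(t)$. With the Jacobi function $\operatorname{cd}$, the relation

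$$
\rho\big(t\operatorname{cd}(u\mathsf K(t),t)\big)=Z\operatorname{cd}(ju\mathsf K(Z),Z)
$$

defines an odd real rational function of degree $j$, and $\rho(\sigma)\rho(t/\sigma)=Z$. On $[0,t]$ we have $|\rho|\le Z$, and $\rho$ takes the values $\pm Z$ alternately at $m$ positive points, the last of which is $t$.

Let $a_1<\dots<a_m=t^2$ be the squares of these points, and let $1=b_1<\dots<b_m$ be the numbers $t^2/a_i$. It follows that $\rho(\sigma)=\sigma f(\sigma^2)/g(\sigma^2)$ for polynomials $f,g$ of degree $m-1$. Here $f$ has one zero between consecutive $a_i$, and $g$ has one zero between consecutive $b_i$. Moreover,

$$
xf(x)^2\le Z^2g(x)^2\quad(0\le x\le t^2),\qquad
xf(x)^2\ge g(x)^2\quad(x\ge1), \tag{3}
$$

with equality at the $a_i$ and the $b_i$, respectively.

The theorem is trivial if $k\widehat\eta>1/10$. Otherwise apply Lemma 1 and divide $M$, $\Delta$ and $N$ by $\widehat\lambda_K^{1/2}$. Then $\sigma_K(M)=1$ and $\sigma_{K+1}(M)=s:=\sqrt{\widehat r}$. Both $\|\Delta\|$ and $\|\Omega^{\pm1}-I\|$ are at most $\delta:=5k\widehat\eta\le1/2$. Write $M_*=GM$.

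*Step 1.* Consider the vectors $v_0$ in the leading $K$-dimensional right singular space of $M$ that satisfy

$$
(I-G)M(M^\top M)^lv_0=0,\qquad l=0,\dots,m-1 .
$$

Since $\operatorname{rank}(I-G)\le k$, they form a subspace of codimension at most $mk$. By induction on $l\le m-1$, the vectors $(M^\top M)^lv_0$ and $M(M^\top M)^lv_0$ are unchanged when $M$ is replaced by $M_*$. We may therefore define

$$
u=Mf(M^\top M)v_0=M_*f(M_*^\top M_*)v_0,\qquad
v=g(M^\top M)v_0=g(M_*^\top M_*)v_0,
$$

and we have $Gu=u$. As $f$ has no zero in $[1,\infty)$, the vectors $u$ fill a subspace of codimension at most $mk$ in $\mathcal E$.

Let $\Pi$ be the spectral projection of $M_*M_*^\top$ for $[0,t^2]$. The expressions in $M$ and the second inequality in (3) give $\|v\|\le\|u\|$. The expressions in $M_*$ and the first inequality give $\|\Pi u\|\le Z\|v\|$. Hence

$$
\|\Pi u\|\le Z\|u\|. \tag{4}
$$

*Step 2.* We pass from $M_*$ to $N$ by the argument of Wedin (1972). Let $U,W$ hold the left and right singular vectors of $M_*$ with singular values above $t$. Then $M_*W=US$ and $M_*^\top U=WS$, with $S$ diagonal and $S\succeq tI$.

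Let $P,Q$ project onto the orthogonal complements of the leading $K$-dimensional left and right singular spaces of $N$. Then $PN=NQ$, and this matrix has norm $s'\le(1+\delta)(s+\delta)\le s+3\delta$. Put $\alpha=\|PU\|$ and $\beta=\|QW\|$. Multiplying

$$
\Omega US=(N-\Omega\Delta)W,\qquad WS=(N^\top\Omega^{-1}-\Delta^\top)U
$$

by $P$ and $Q$, respectively, gives

$$
t(\alpha-\delta)\le s'\beta+2\delta,\qquad t\beta\le s'(\alpha+\delta)+\delta .
$$

Since $\alpha,\beta\le1$, we obtain $t\alpha\le s\beta+8\delta$ and $t\beta\le s\alpha+8\delta$. Thus $\alpha\le8\delta/(t-s)$.

*Step 3.* For $u$ as in Step 1, (4) gives $\|Pu\|\le(Z+\alpha)\|u\|$. The vector $G\Omega(I-P)u$ lies in $\mathcal E'$. Because $Gu=u$ and $\|G\|\le1$,

$$
\operatorname{dist}(u,\mathcal E')\le\|u-\Omega(I-P)u\|\le(Z+\alpha+\delta)\|u\|\le\Big(Z+\frac{9\delta}{t-s}\Big)\|u\| .
$$

The $\sin\theta_i$ are the singular values of the projection onto $\mathcal E'^\perp$ restricted to $\mathcal E$. The min–max principle completes the proof. ∎

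### 7.3. Proof of Theorem 2

**Lemma 3.** *Let $m\ge1$, $t\in(0,1)$ and $\varepsilon>0$. There are a symmetric $2m\times2m$ matrix $A$ and a vector $c$ such that $A$ and $A+cc^\top$ each have $m$ eigenvalues in $[0,t^2]$ and $m$ in $[1,\infty)$, and all principal angles between $\mathcal E_m(A)$ and $\mathcal E_m(A+cc^\top)$ have sine greater than $Z_{2m-1}(t)-\varepsilon$.*

*Proof.* We recall Löwner's construction (cf. Gu and Eisenstat, 1994). Let $\chi,\psi$ be monic with zeros $\alpha_l,\beta_l$, where $\alpha_1<\beta_1<\dots<\alpha_{2m}<\beta_{2m}$. Put $A=\operatorname{diag}(\alpha_l)$ and $c_l=\{-\psi(\alpha_l)/\chi'(\alpha_l)\}^{1/2}$. Then

$$
\frac{\psi(x)}{\chi(x)}=1+\sum_l\frac{c_l^2}{\alpha_l-x}.
$$

So each zero $\beta$ of $\psi$ is an eigenvalue of $A+cc^\top$, with eigenvector $(A-\beta I)^{-1}c$ of squared length $\psi'(\beta)/\chi(\beta)$. The unit eigenvectors for $\alpha$ and $\beta$ have inner product

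$$
\frac1{\alpha-\beta}\left|\frac{\psi(\alpha)\chi(\beta)}{\chi'(\alpha)\psi'(\beta)}\right|^{1/2}. \tag{5}
$$

Use $f,g,a_i,b_j,Z$ from Section 7.2, and put $\omega_a(x)=\prod_i(x-a_i)$ and $\omega_b(x)=\prod_j(x-b_j)$. For $T>b_m$, take $\chi$ proportional to $xf\omega_b$ and $\psi$ proportional to $(x-T)g\omega_a$. Their zeros interlace as required and lie in the stated intervals.

The sines of the principal angles are the singular values of the matrix (5) with $\beta=a_i$ and $\alpha=b_j$. For a function $\gamma$ that is positive at these nodes, define

$$
C[\gamma]_{ij}=\frac1{b_j-a_i}\left|\frac{\omega_b(a_i)\,\omega_a(b_j)\,\gamma(a_i)}{\omega_a'(a_i)\,\omega_b'(b_j)\,\gamma(b_j)}\right|^{1/2}.
$$

Put $\varphi=|f/g|$. As $T\to\infty$, the matrix (5) tends to $C[x\varphi]$, which equals $Z\,C[1/\varphi]$ by the equality cases in (3). It remains to show that $\|C[1/\varphi]^{-1}\|=1$.

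For polynomials $q$ of degree less than $m$, Lagrange interpolation gives

$$
-\frac{q(a_i)}{\omega_b(a_i)}=\sum_j\frac{q(b_j)}{\omega_b'(b_j)(b_j-a_i)},\qquad
\frac{q(b_j)}{\omega_a(b_j)}=\sum_i\frac{q(a_i)}{\omega_a'(a_i)(b_j-a_i)} . \tag{6}
$$

These formulas are mutually inverse maps between the values of $q$ at the two sets of nodes. This is the Cauchy inversion formula (Schechter, 1959), and it shows that $C[1/\varphi]^{-1}$ equals $C[\varphi]^\top$ up to signs of rows and columns.

Now take $q=g$ in the first formula of (6) and $q=f$ in the second. By the location of the zeros, the terms in each sum have a common sign. Taking absolute values gives $C[\varphi]u=v$ and $C[\varphi]^\top v=u$, where

$$
u_j=\left|\frac{f(b_j)g(b_j)}{\omega_a(b_j)\omega_b'(b_j)}\right|^{1/2},\qquad
v_i=\left|\frac{f(a_i)g(a_i)}{\omega_a'(a_i)\omega_b(a_i)}\right|^{1/2}.
$$

The entrywise positive matrix $C[\varphi]^\top C[\varphi]$ thus has a positive eigenvector with eigenvalue one. By the Perron–Frobenius theorem, $\|C[\varphi]\|=1$. ∎

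**Lemma 4.** *For $r,m,k,d,\varepsilon$ as in Theorem 2, there are a positive semidefinite $V$ and a $p\times k$ matrix $L$ with orthonormal columns such that $\lambda_{K+1}(V)<r\lambda_K(V)$, the matrix $P_LVP_L$ has a gap at $K$, and the $d$th largest angle between $\mathcal E_K(V)$ and $\mathcal E_K(P_LVP_L)$ has sine greater than $\zeta_m(r)-\varepsilon$.*

*Proof.* Choose $t^2<r'<r$ with $t$ close to $\sqrt r$. For $0\le l\le m$, take $A,c$ of order $2l$ from Lemma 3 with a small tolerance, omitting them if $l=0$. Add two coordinates $e,e'$ and set

$$
V_l=A+(c+Te)(c+Te)^\top+r'e'e'^\top .
$$

By the Sherman–Morrison formula, as $T\to\infty$,

$$
(I+V_l)^{-1}\to(I+A+r'e'e'^\top)^{-1}-ee^\top .
$$

Hence the leading $l+1$ eigenvalues of $V_l$ have limits in $[1,\infty]$, the others have limits in $[0,r']$, and $\mathcal E_{l+1}(V_l)\to\mathcal E_l(A)\oplus\mathbb Re$.

Projecting out $e$ turns $V_l$ into $A+cc^\top+r'e'e'^\top$. Its leading $l+1$ eigenvalues are at least $r'$ and the others are at most $t^2$. Its leading space is $\mathcal E_l(A+cc^\top)\oplus\mathbb Re'$. The limiting angles between the two leading spaces are therefore one right angle and the $l$ angles of Lemma 3. Since $\zeta_l\ge\zeta_m$, all $l+1$ sines can be made greater than $\zeta_m(r)-\varepsilon$.

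Write $d=\sum_{i=1}^k(l_i+1)$ with $0\le l_i\le m$. Let $V$ be the direct sum of the $V_{l_i}$, an identity matrix of order $K-d$, and a zero matrix of order $p-K-d$. Let the columns of $L$ be the $k$ vectors $e$. The eigenvalue bounds are common to all blocks, so both leading $K$-dimensional spaces split along the blocks. The lemma follows for large $T$. ∎

To prove Theorem 2, rescale this $V$ so that $\|V\|<1$. Since $H>p$, there are $q_1,\dots,q_H\in\mathbb R^p$ with

$$
\sum_hq_h=0,\qquad\sum_hq_hq_h^\top=I. \tag{7}
$$

Let slice $h$ consist of $\nu$ copies of each of the $2p$ points

$$
\sqrt H\,V^{1/2}q_h\pm\sqrt p\,(I-V)^{1/2}e_l,\qquad l=1,\dots,p,
$$

and assign distinct responses consistent with these slices. Then $\bar x=0$, $\widehat\Sigma=I$ and $\widehat V=V$, while $\widehat\eta\to0$ as $\nu\to\infty$. Lemma 2 completes the proof. ∎

### 7.4. Proofs of Theorem 3 and Corollary 4.1

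Put $w=2\sqrt\kappa/(1+\kappa)$.

**Lemma 5.** *Let $\mathcal E,\mathcal E'$ be $K$-dimensional subspaces with principal angles $\theta_i$. There is a positive definite $\Sigma$ with condition number at most $\kappa$ for which $\Sigma^{-1/2}\mathcal E$ and $\Sigma^{-1/2}\mathcal E'$ are maximally distant if and only if $\sin\theta_{K_*}\ge w$. If the inequality is strict, the eigenvalues of $\Sigma$ can be taken in $[1,\kappa)$.*

*Proof.* Wielandt's inequality (Horn and Johnson, 2013, Section 7.4) states that, for such $\Sigma$ and orthogonal $x,y$,

$$
|x^\top\Sigma y|\le\frac{\kappa-1}{\kappa+1}\,(x^\top\Sigma x)^{1/2}(y^\top\Sigma y)^{1/2}.
$$

At maximal distance, a $K_*$-dimensional subspace of $\Sigma^{-1/2}\mathcal E$ is orthogonal to $\Sigma^{-1/2}\mathcal E'$. Every $u$ in its image under $\Sigma^{1/2}$ then has $\operatorname{dist}(u,\mathcal E')\ge w\|u\|$. Thus $\sin\theta_{K_*}\ge w$.

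Conversely, write the pairs of principal vectors for $i\le K_*$ as $\cos(\theta_i/2)u_i\pm\sin(\theta_i/2)v_i$. The $u_i,v_i$ are orthonormal and orthogonal to $\mathcal E\cap\mathcal E'$, which contains the remaining principal vectors. Let $\Sigma u_i=\cot^2(\theta_i/2)u_i$, and let $\Sigma$ be the identity on the orthogonal complement of the $u_i$. Then $\Sigma^{-1/2}$ maps each pair to the orthogonal pair $\sin(\theta_i/2)(u_i\pm v_i)$. Finally, $\cot^2(\theta_i/2)\le\kappa$ is equivalent to $\sin\theta_i\ge w$, and likewise for strict inequalities. ∎

By (2), $\mu(w)=\mu(1/\kappa)/2$. Definition (1) therefore gives

$$
\zeta_D(r)<w\le\zeta_{D-1}(r), \tag{8}
$$

and the second inequality is strict when $(r,\kappa)$ is regular.

For (a), fix $t\in(\sqrt r,1)$ with $Z_{2D-1}(t)<w$. Choose $c=c(r,\kappa)>0$ so that

$$
w':=Z_{2D-1}(t)+\frac{45c}{t-\sqrt r}<w .
$$

If $k<K_*/D$, then $Dk+1\le K_*$, and Theorem 1 gives $\sin\theta_{K_*}\le w'$ for every contamination. The same bound holds for every limit of contaminated subspaces. By Lemma 5, none of these limits gives maximal distance. Compactness of the Grassmannian now shows that the supremum in Definition 4.1 is less than $\sqrt{2K_*}$.

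For (b), apply Theorem 2 with $m=D-1$, $d=K_*$ and $k=\lceil K_*/D\rceil$. By (8), we obtain a standardized sample with $\widehat r\le r$ and $\widehat\eta\le\eta$, and a contamination with $\sin\theta_{K_*}>w$. Multiply all regressors, including the outliers, by the matrix $\Sigma^{1/2}$ from Lemma 5. This preserves $\widehat r$ and $\widehat\eta$, gives $\widehat\kappa\le\kappa$, and makes the estimates maximally distant.

For the corollary, (8) shows that $D=1$ exactly when $\sqrt r<w$. If $\sqrt r>w$, the argument for (b) applies with $m=1$ and $k=\lceil K_*/2\rceil$. ∎

### 7.5. Proof of Theorem 4

*Part (a).* Almost surely, each sample slice differs from the corresponding population slice by $o(n)$ observations. Their regressors sum to $o(n)$ by the Cauchy–Schwarz inequality. The strong law then gives $\widehat\Sigma\to\Sigma$ and $\widehat V\to V$. Finite second moments give $\max_i\|x_i\|=o(\sqrt n)$ almost surely, so $\widehat\eta\to0$. Apply Theorem 3(a).

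*Part (b).* We add $K^2$ coordinates in which one outlier can be tilted to cancel the sampling error.

Apply Lemma 4 in dimension $2K$, with $d=K$, $m=D-1$ and $k=\lceil K/D\rceil$. It gives $V_0$ and $L=[\ell_1,\dots,\ell_k]$ with $\sin\theta_K>w$. These conclusions survive small perturbations of $V_0$. We may therefore assume that $V_0$ is positive definite and that the leading eigenvalues $\tau_1,\dots,\tau_K$ of $P_LV_0P_L$ are distinct, with unit eigenvectors $u_j$. Perturbing the block of $V_0$ between $\ell_1$ and the range of $P_L$ leaves $P_LV_0P_L$ unchanged. So we may also assume that $\gamma_j=\ell_1^\top V_0u_j\ne0$ for all $j$.

Let $v_1,\dots,v_K$ be an orthonormal basis of $\mathcal E_K(V_0)$. Lemma 5 provides $\Sigma_0$, with eigenvalues in $[1,\kappa)$, such that $v_i^\top\Sigma_0^{-1}u_j=0$ for all $i,j$.

Embed $\mathbb R^{2K}$ in $\mathbb R^p$, and label $K^2$ of the new coordinate vectors $e_{il}$, $1\le i,l\le K$. Choose distinct $\nu_1,\dots,\nu_K$ in $(0,\lambda_{2K}(V_0))$. Extend $V_0$ to $V$ by $Ve_{il}=\nu_le_{il}$, and by zero on the other new coordinates. Define

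$$
\Sigma^{-1}=(\Sigma_0^{-1}\oplus I)+\varepsilon\sum_{i,l}(v_ie_{il}^\top+e_{il}v_i^\top),
$$

with $\varepsilon>0$ so small that $\Sigma$ is positive definite with condition number less than $\kappa$.

For small $\delta=\sum\delta_{il}e_{il}$, let $L_\delta=[\ell_1+\delta,\ell_2,\dots,\ell_k]$. The leading eigenpairs $\tau_j(\delta),u_j(\delta)$ of $P_{L_\delta}VP_{L_\delta}$ are smooth in $\delta$. The vector $\{V-\tau_j(\delta)I\}u_j(\delta)$ is a combination of the columns of $L_\delta$, whose first coefficient equals $\gamma_j$ at $\delta=0$. Hence

$$
e_{il}^\top u_j(\delta)=\frac{\gamma_j\delta_{il}}{\nu_l-\tau_j}+O(\|\delta\|^2).
$$

Reflection of the new coordinates commutes with $V$. The component of $u_j(\delta)$ in $\mathbb R^{2K}$ is therefore even in $\delta$, and equals $u_j+O(\|\delta\|^2)$. It follows that

$$
\Phi_{ij}(\delta):=v_i^\top\Sigma^{-1}u_j(\delta)
=\varepsilon\gamma_j\sum_l\frac{\delta_{il}}{\nu_l-\tau_j}+O(\|\delta\|^2).
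$$

The Cauchy matrix with entries $1/(\nu_l-\tau_j)$ is nonsingular. So $\Phi(0)=0$, and the derivative $J$ of $\Phi$ at zero is invertible. Choose a closed ball about zero on which $\|\delta-J^{-1}\Phi(\delta)\|\le\|\delta\|/2$.

We next define the law. Let $\mathbb W\sim N(0,I_p)$ and $\mathbb X=\Sigma^{1/2}\mathbb W$. With $q_h$ as in (7) and a small $\varepsilon'>0$, draw a label $h$ with conditional probability

$$
H^{-1}\{1+\varepsilon'q_h^\top V^{1/2}\operatorname{sgn}(\mathbb W)\},
$$

where the sign is taken coordinatewise. Let $Y$ be $h$ plus an independent uniform variable on $(0,1)$. The labels are equally probable, and $\mathrm E(\mathbb W\mid h)=\varepsilon'\sqrt{2/\pi}\,V^{1/2}q_h$. The population SIR matrix is thus a positive multiple of $V$, and the law lies in $\mathcal P(r,\kappa)$.

In a sample from this law, replace $k$ standardized regressors by the columns of $nL_\delta$. Let $Q_n$ and $Q_n'(\delta)$ project onto $\mathcal E$ and $\mathcal E'$, and put

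$$
\Phi_{n,ij}(\delta)=(Q_nv_i)^\top\widehat\Sigma^{-1}Q_n'(\delta)u_j(\delta).
$$

By part (a) and Lemma 2, almost surely $\Phi_n$ is eventually continuous and converges uniformly to $\Phi$ on the ball. For large $n$, the map $\delta\mapsto\delta-J^{-1}\Phi_n(\delta)$ therefore sends the ball into itself. Brouwer's theorem gives a zero of $\Phi_n$.

For large $n$, the vectors $Q_nv_i$ and $Q_n'(\delta)u_j(\delta)$ are bases of $\mathcal E$ and $\mathcal E'$. At this zero we thus have $\widehat{\mathcal B}\perp\widehat{\mathcal B}_k$, so $k^*\le k$. Part (a) gives equality.

*Part (c).* Let $kp<K^2$ and fix a sample. There are finitely many choices of the replaced indices and of the new slice memberships. For each choice, $\widehat{\mathcal B}_k$ is a semialgebraic function of $kp$ real variables. Semialgebraic images and closures do not increase dimension (Bochnak et al., 1998, Section 2.8). The closure $\mathcal C$ of the set of attainable estimates therefore has dimension at most $kp$.

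After the transformation $x\mapsto Ax$, breakdown with $k$ replacements means that some $\mathcal S\in\mathcal C$ is orthogonal to $\widehat{\mathcal B}$ in the inner product with matrix $\Gamma=(A^\top A)^{-1}$. This is impossible if $\mathcal S\cap\widehat{\mathcal B}\ne\{0\}$. Otherwise it imposes $K^2$ independent linear conditions on the symmetric matrix $\Gamma$. Letting $\mathcal S$ vary, we find that the matrices $\Gamma$ permitting breakdown form a semialgebraic set of codimension at least $K^2-kp>0$. Since $A\mapsto(A^\top A)^{-1}$ is a submersion, the corresponding matrices $A$ form a null set.

Let $\mathcal X\subset\mathbb R^{p\times n}$ be the semialgebraic set of regressor matrices, ordered by response, that break down with $k$ replacements. We have shown that $\{A:AX\in\mathcal X\}$ is null for every $X$. By Fubini's theorem, $A^{-1}\mathcal X$ is null for some invertible $A$, and so $\mathcal X$ is null. The ordered regressor matrix is one of $n!$ column permutations of a matrix with a density. It therefore lies outside $\mathcal X$ almost surely. ∎
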